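\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Optimal splitting of mixed noise in images of bounded variation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Infimal convolution models for mixed noise removal return a splitting of the noise into its components. We ask how good any such splitting can be, and measure it by its mean square error in excess of an oracle who knows the clean image. We consider $n\times n$ images with bounded grey levels and total variation at most $V$. The noise has fixed intensity, is independent between pixels, and consists of a Gaussian part and a second, possibly signal-dependent, part. We assume that the data have exponential tails, a density which is smooth in the grey level, and a mean which is affine and increasing in it. This covers salt \& pepper noise, Laplace noise and Poisson noise of positive intensity. We prove that the minimax excess error is asymptotic to $\kappa V\sqrt{\log n}/(2\sqrt\pi\,n)$, with an explicit constant $\kappa$. For the Gaussian component, one procedure attains this constant for all these noise models and all $V$, using only the Gaussian variance. In contrast, for salt \& pepper noise plus Gaussian noise of standard deviation below $1/4$, the excess error of every convex additive infimal convolution model with data-independent weights stays bounded away from zero.
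\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega=(0,1)^2$, $a<b$, and let $u:\Omega\to[a,b]$ be an image recorded on $n\times n$ pixels. We write $u_i$ for the mean of $u$ over pixel $i$. Under mixed noise the data have the form
\begin{equation}\label{model}
f_i=z_i+w_i,\qquad w_i\sim\mathcal N(0,\sigma^2),\quad\sigma>0,
\end{equation}
where $z_i$ is a random corruption of $u_i$, such as a photon count or a value which may have been replaced by an impulse. Calatroni, De Los Reyes and Sch\"onlieb \cite{CDS} treat \eqref{model} by combining the total variation (TV) with an infimal convolution (IC) of single-noise discrepancies. For impulsive and Gaussian noise their TV-IC model is
\begin{equation}\label{tvic}
\min_{u,v}\Big\{|Du|(\Omega)+\lambda_1\|v\|_{L^1}+\frac{\lambda_2}{2}\|f-u-v\|_{L^2}^2\Big\}.
\end{equation}
Its distinctive feature is that it takes the noise apart: $v$ estimates the impulses and $f-u-v$ the Gaussian component. In \cite{CDS} this is demonstrated numerically, and finding a quality measure which assesses the optimality of the splitting is posed as an open problem.

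The model has since been studied with regard to its solutions and parameters \cite{CP}, convergence rates \cite{BBKS,Toader} and learned priors \cite{Qin}. We are not aware of any result on the best accuracy that a splitting can have. For the restoration of the image under pure Gaussian noise, risk bounds over TV balls are given, up to constants or logarithmic factors, in \cite{HR,SWT,ALM}; see \cite{Zhang} for recent work on piecewise constant images.

In this work we determine the best accuracy of a splitting over
\[
\mathcal U_V=\{u\in BV(\Omega):\ a\le u\le b,\ |Du|(\Omega)\le V\},\qquad V>0,
\]
to first order as $n\to\infty$, for any fixed noise model satisfying Assumption \ref{ass} below. Even the clean image does not determine the noise components, so we measure the error in excess of an oracle who knows it. There are three results.
\begin{itemize}
\item Theorem \ref{thm:main} gives the exact minimax excess error for every noise component whose conditional mean depends smoothly on the grey level.
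\item Theorem \ref{thm:blind} shows that $w$ and $z$ can be separated with this same constant when only $\sigma$ is known. One need not know the type of the other noise, the number of distributions mixed in it, its dependence on the image, or $V$.
\item Proposition \ref{prop:convex} shows that for salt \& pepper noise and $\sigma<1/4$ the splitting computed by \eqref{tvic} does not approach the oracle. Changing the weights or the convex functionals independently of the data cannot repair this.
\end{itemize}

Several ingredients are classical. The oracle is given by Tweedie's formula \cite{Robbins,Efron}. We learn it by kernel empirical Bayes \cite{BG}, with side information computed from held-out pixels as in \cite{IW,BR}. The side information comes from block thresholding \cite{HKP} on shifted grids \cite{CD}, using Hoeffding's universal test \cite{Hoeffding}. The lower bound uses a sparse prior in the spirit of \cite{DJ}. Our main analytical tool is Proposition \ref{prop:block}, a block version of the weak-$\ell^1$ estimate of Cohen, DeVore, Petrushev and Xu \cite{CDPX} whose leading constant is the isoperimetric one. The coarea formula was used for inequalities of this kind by Ledoux \cite{Ledoux}.

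\subsection{The reference models}\label{sec:models}

All the variables $z_i,w_i$ in \eqref{model} are independent, and the law of $z_i$ depends only on $u_i$. When $u_i=t$ we write $\E_t$ for the expectation and $p_t$ for the density of $f_i$.

\begin{assumption}\label{ass}
We have $\E_tz=\beta_0+\beta_1t$ with $\beta_1>0$. The derivatives $\partial_t^j\partial_y^kp_t(y)$ with $j\le2$, $k\le5$ exist and are continuous. There is an integer $\Lambda$ such that, for $t\in[a,b]$ and $y\in\R$,
\[
|\partial_t^j\partial_y^kp_t(y)|\le\Lambda(1+|y|)^\Lambda p_t(y),\qquad \int e^{|y|/\Lambda}p_t(y)\,dy\le\Lambda .
\]
\end{assumption}

The assumption is verified in Appendix \ref{app:models} for the following models.

\paragraph{Salt \& pepper and Gaussian noise} Here $[a,b]=[0,1]$ and $d\in(0,1)$. We have $z_i=u_i$ with probability $1-d$, and otherwise $z_i$ is $0$ or $1$ with equal probability. Any other impulse law on $[0,1]$ is also allowed, as is the additive Laplace noise used as a surrogate in \cite{CDS}.

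\paragraph{Poisson and Gaussian noise} Here $a>0$ and $z_i\sim\mathrm{Pois}(u_i)$. Impulses may be added to this model too.

\paragraph{Organisation of the paper} Section \ref{sec:quality} defines the quality measure and states the results. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:procedure} describes the procedure, Section \ref{sec:block} proves the block inequality, and Section \ref{sec:upper} proves the upper bounds. Elementary facts on the noise models and the Kullback-Leibler functional are collected in the appendices.

\section{The quality measure}\label{sec:quality}

By a \emph{component} we mean square-integrable random variables $X_i$ such that the pairs $(X_i,f_i)$ are independent, the law of the $i$-th pair depends only on $u_i$, and
\[
\psi(t,y):=\E_t[X\mid f=y]
\]
is $C^2$ in $t$ with $|\partial_t^j\psi|\le\Lambda(1+|y|)^\Lambda$ for $j\le2$, after enlarging $\Lambda$ if necessary. The main example is $X=w$, for which Tweedie's formula gives
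\begin{equation}\label{tweedie}
\psi(t,y)=-\sigma^2\,\partial_y\log p_t(y).
\end{equation}
The variables $z=f-w$ and $v=z-u$ are then components as well.

An oracle who knows $u$ estimates $X_i$ best by $X_i^*=\psi(u_i,f_i)=\E[X_i\mid f]$. An \emph{estimator} $\hat X$ is a function of the data $f$ and possibly of independent random numbers.

\begin{definition}
The \emph{excess error} of $\hat X$ at the image $u$ is
\begin{equation}\label{excess}
\mathcal E_n(\hat X;u):=\frac1{n^2}\sum_i\E\big[(\hat X_i-X_i)^2-(X_i^*-X_i)^2\big]
=\frac1{n^2}\sum_i\E\big(\hat X_i-\psi(u_i,f_i)\big)^2 .
\end{equation}
\end{definition}

The second equality is the orthogonality of conditional expectation. The two halves $\hat w$ and $\hat z=f-\hat w$ of a splitting have the same excess error. If $\hat w$ is Lipschitz in $f$, Stein's identity \cite{Stein}, applied conditionally on $z$, gives
\[
\E|\hat w-w|^2=\E\big[|\hat w|^2-2\sigma^2\operatorname{div}_f\hat w\big]+n^2\sigma^2 .
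\]
The difference in quality between two such splittings can therefore be estimated without bias and without ground truth.

The answer to our problem involves two discrepancies between grey levels,
\[
K(s,t)=\int p_s\log\frac{p_s}{p_t}\,dy,\qquad
\omega(s,t)=\int\big(\psi(s,y)-\psi(t,y)\big)^2p_s(y)\,dy .
\]
The first measures how visible the level $s$ is on the background $t$. The second is the cost of splitting a pixel of level $s$ as if its level were $t$. Set
\begin{equation}\label{kappa}
\kappa:=\sup_{s,t\in[a,b],\ s\ne t}\ \frac{\omega(s,t)}{|s-t|\sqrt{K(s,t)}},
\end{equation}
which is finite by Lemma \ref{lem:KL}.

\begin{theorem}[Exact minimax excess error]\label{thm:main}
Under Assumption \ref{ass}, for every component $X$ and every $V>0$,
\[
\lim_{n\to\infty}\ \frac{n}{\sqrt{\log n}}\ \inf_{\hat X}\sup_{u\in\mathcal U_V}\mathcal E_n(\hat X;u)=\frac{\kappa V}{2\sqrt\pi}.
\]
The infimum is over all estimators, which may depend on the noise model and on $V$.
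\end{theorem}

\begin{theorem}[Optimal splitting without a noise model]\label{thm:blind}
For every $\sigma>0$ there is one sequence of estimators $\hat w^{(n)}$, depending only on $\sigma$, with the following property. For every $[a,b]$, every noise model \eqref{model} satisfying Assumption \ref{ass} and every $V>0$,
\[
\lim_{n\to\infty}\ \frac{n}{\sqrt{\log n}}\ \sup_{u\in\mathcal U_V}\mathcal E_n(\hat w^{(n)};u)
=\frac{V\sigma^4}{2\sqrt\pi}\ \sup_{s\ne t}\frac{\int\big(\partial_y\log(p_s/p_t)\big)^2p_s\,dy}{|s-t|\sqrt{K(s,t)}} .
\]
This is the constant of Theorem \ref{thm:main} for $X=w$.
\end{theorem}

\begin{remark}
If $z_i\sim\mathcal N(u_i,\sigma_1^2)$ and $X=w$, then $\kappa=\sqrt2\,\sigma^4(\sigma^2+\sigma_1^2)^{-3/2}$. Here the data determine only $\sigma^2+\sigma_1^2$, so the knowledge of $\sigma$ cannot be removed from Theorem \ref{thm:blind}.

For salt \& pepper noise and $X=v$, data processing gives $K(1,0)\le(1-d)\log\frac{2-d}{d}$, while $\omega(1,0)\to1$ as $\sigma\to0$. Hence $\liminf_{\sigma\to0}\kappa\ge((1-d)\log\frac{2-d}d)^{-1/2}$. The constant for the impulsive component thus does not vanish with the Gaussian noise.
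\end{remark}

\subsection{Connection with infimal convolution models}

The oracle is itself given by an infimal convolution, by an observation of Gribonval \cite{Gribonval}. The function $A(y)=\sigma^2\log p_t(y)+y^2/2$ satisfies
\begin{equation}\label{Aprime}
A'(y)=\E_t[z\mid f=y],\qquad A''(y)=\sigma^{-2}\operatorname{Var}_t(z\mid f=y),
\end{equation}
so it is convex. With $A^*$ its conjugate and $\Phi_t(z)=\sigma^{-2}(A^*(z)-z^2/2)$, we have
\[
-\log p_t(y)=\min_z\Big\{\Phi_t(z)+\frac{(y-z)^2}{2\sigma^2}\Big\},
\]
and the minimum is attained at $z=A'(y)$. Our procedure learns this minimiser from the noisy image. The discrepancy $\Phi_t$ need not be convex, and the next result shows that this matters. A similar obstruction is known in high-dimensional regression \cite{CM}.

\begin{proposition}\label{prop:convex}
Consider salt \& pepper and Gaussian noise with $0<d<1$ and $\sigma<1/4$. There is $c(d,\sigma)>0$ with the following property. Let $\lambda>0$ and the proper convex functions $\mathcal R,\Phi$ on $\R^{n\times n}$ be independent of $f$. Suppose that
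\[
\mathcal R(u)+\Phi(v)+\frac\lambda2|f-u-v|^2
\]
has a minimiser $(\hat u,\hat v)$ for every $f$. Then $\hat w=f-\hat u-\hat v$ satisfies $\mathcal E_n(\hat w;u)\ge c(d,\sigma)$ for every $n$ and every image $u$ with values in $[0,1]$.
\end{proposition}

\begin{proof}
The vector $\lambda\hat w$ is a subgradient at $f-\hat w$ of the infimal convolution of $\mathcal R$ and $\Phi$. Monotonicity of the subdifferential gives $\langle\hat w(f)-\hat w(f'),f-f'\rangle\ge|\hat w(f)-\hat w(f')|^2$. So $\hat w_i$ is nondecreasing in $f_i$ when the other data are fixed.

Let $t\le1/2$, the other case being symmetric. For some $y$ the conditional probability of $z=1$ is $1/2$. The other values of $z$ are at most $1/2$, so $\operatorname{Var}_t(z\mid f=y)\ge1/16>\sigma^2$. By \eqref{Aprime}, $\partial_y\psi(t,y)=1-A''(y)<0$. By compactness there is $c'>0$ such that, for each $t$, we have $\partial_y\psi(t,\cdot)\le-c'$ and $p_t\ge c'$ on some interval of length $c'$. The distance in $L^2(p_t)$ from $\psi(t,\cdot)$ to the nondecreasing functions is thus bounded below uniformly in $t$. It remains to condition each term of \eqref{excess} on the other pixels.
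\end{proof}

\section{The lower bound}\label{sec:lower}

From now on we measure lengths in pixels. Thus $\Omega=[0,n]^2$ and the constraint is $|Du|(\Omega)\le nV$. Replacing $u$ by $\beta_0+\beta_1u$ leaves $\kappa V$ unchanged, so we may assume $\E_tf=t$. We put
\[
L=\log n,\qquad\tau=\sqrt L .
\]

\begin{proposition}\label{prop:lower}
$\inf_{\hat X}\sup_{u\in\mathcal U_V}n^2\mathcal E_n(\hat X;u)\ge\big(\kappa V/(2\sqrt\pi)-o(1)\big)\,n\tau$.
\end{proposition}

\begin{proof}
Fix $s\ne t$ and $\epsilon\in(0,1)$. Define $r$ and $k$ by
\[
\pi r^2K(s,t)=(1-\epsilon)L,\qquad k=\Big\lfloor\frac{nV}{2\pi r|s-t|}\Big\rfloor .
\]
Pack $\Omega$ with pixel-aligned squares of side $2\lceil r\rceil+2$, and form $k$ disjoint groups of $M\asymp n/\tau$ squares. Choose one square uniformly and independently from each group. Let $u=s$ on the discs of radius $r$ centred in the chosen squares, and $u=t$ elsewhere. Then $u\in\mathcal U_V$.

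Consider one group, and number its squares so that the first is the chosen one. Let $Z_l$ be the likelihood ratio of ``disc'' against ``no disc'' in square $l$. Only $O(r)$ pixels meet the circle, so $\log Z_1$ has mean $(1-\epsilon)L+O(\tau)$ and variance $O(L)$. Hence $Z_1\le n^{1-\epsilon/2}$ with probability tending to one.

For $l\ge2$, the variables $Z_l\mathbf 1\{Z_l\le n^{1-\epsilon/2}\}$ are independent. By a change of measure their common mean is the probability just considered, and their variance is at most $n^{1-\epsilon/2}=o(M)$. Chebyshev's inequality gives $\sum_{l\ge2}Z_l\ge M/2$ with probability tending to one. The posterior probability $\varrho=Z_1/\sum_lZ_l$ of the chosen square therefore tends to zero in probability.

At a pixel contained in the chosen disc, the Bayes rule for the loss \eqref{excess} is $\varrho\psi(s,f_i)+(1-\varrho)\psi(t,f_i)$. Its expected loss is
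\[
\E\big[(1-\varrho)^2(\psi(s,f_i)-\psi(t,f_i))^2\big]=\omega(s,t)-o(1),
\]
by the Cauchy-Schwarz inequality. There are $k(\pi r^2-O(r))$ such pixels, so the Bayes risk is at least
\[
\Big(\frac{V\sqrt{1-\epsilon}}{2\sqrt\pi}\,\frac{\omega(s,t)}{|s-t|\sqrt{K(s,t)}}-o(1)\Big)n\tau .
\]
Let $\epsilon\to0$ and take the supremum over $s,t$.
\end{proof}

\section{The splitting procedure}\label{sec:procedure}

The procedure has two integer parameters $J\ge2$ and $D\ge1$. It is defined for $n$ large. Put
\[
\theta=1-1/J,\qquad \delta=5^{-D/2}\le1/D,\qquad R=5^{3D}.
\]

\paragraph{Random grids} Let $\rho=J\lceil5^{-2D}\tau/J\rceil$. Draw $\iota$ uniformly from $\{0,\dots,D-1\}$ and set $r_k=5^\iota\rho R^k$ for $k\ge0$. For large $n$,
\begin{equation}\label{scales}
r_0\le\delta^2\tau,\qquad r_1\ge\delta^{-2}\tau .
\end{equation}
Let $k_*$ be the largest $k$ with $r_k\le n$, and draw $\zeta$ uniformly from $\{0,\dots,r_{k_*}-1\}^2$. The squares of \emph{generation} $k$ are the sets $\zeta+r_k(l+[0,1)^2)$, $l\in\mathbb Z^2$, which lie in $\Omega$. Those of generation $0$ are \emph{cells}, and the others are \emph{blocks}. A block $Q$ of generation $k$ has $R^2$ children $P\prec Q$ of generation $k-1$.

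Let $\Omega'$ be the union of the cells, so that $|\Omega\setminus\Omega'|\le4r_0n$. We write $\|\cdot\|$ and $\|\cdot\|_Q$ for the norms of $L^2(\Omega')$ and $L^2(Q)$, and $g_Q$ for the mean of $g$ over $Q$. Let $E_0$ be the operator of averaging over cells, and
\[
\Delta_Qg=\sum_{P\prec Q}(g_P-g_Q)\mathbf 1_P .
\]
The $\Delta_Q$ are mutually orthogonal projections with ranges inside that of $E_0$.

\paragraph{The pilot image} Divide $\R$ into $m$ bins: the half-lines $(-\infty,-J)$ and $[J,\infty)$, and the dyadic intervals of length $2^{-J}$ between them. Divide the pixels into $J$ \emph{folds} according to their column index modulo $J$, and divide each cell into $J\times J$ \emph{tiles}.

Fix a fold. On each tile, let $Y$ be the mean and $\hat q\in\R^m$ the normalised histogram of the data of that tile \emph{outside} the fold. For a cell or block $P$, the averages $Y_P$ and $\hat q_P$ are then the mean and histogram of $\theta|P|$ observations. With $\KL(\varrho',\varrho)=\sum_l\varrho'_l\log(\varrho'_l/\varrho_l)$, put
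\[
S_Q=\sum_{P\prec Q}|P|\,\KL(\hat q_P,\hat q_Q).
\]
A block $Q$ of generation $k$ is \emph{kept} if
\begin{equation}\label{tests}
S_Q>\theta^{-2}L,\qquad\text{or if}\quad k\ge2\ \text{ and }\ \|\Delta_QY\|>J\tau .
\end{equation}
Otherwise it is \emph{discarded}. The pilot image of the fold is zero outside $\Omega'$, and on $\Omega'$ it is
\[
\tilde u=\Pi Y,\qquad\Pi=E_0-\sum_{Q\text{ discarded}}\Delta_Q .
\]
We write $\tilde u_i$ for the value at pixel $i$ of the pilot image of the fold containing $i$. It is independent of all the data in that fold.

\paragraph{Splitting with a known model} Let $[t]$ be the point of $[a,b]$ nearest to $t$, and set
\begin{equation}\label{plugin}
\hat X_i=\psi([\tilde u_i],f_i).
\end{equation}

\paragraph{Splitting with an unknown model} Clip the $\tilde u_i$ to $[-L,L]$ and round them down to multiples of $n^{-1/2}$. Pixels of one fold with the same rounded value form a \emph{group}. Fix a $C^1$ kernel $\chi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,2,3$. Let $\nu=n^{-1/7}$. For a pixel $i$ in a group $G$, set
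\begin{equation}\label{learned}
\hat p_i(y)=\sum_{l\in G\setminus\{i\}}\frac1\nu\chi\Big(\frac{y-f_l}\nu\Big),\qquad
\hat g_i(y)=-\sigma^2\frac{\hat p_i'(y)}{\hat p_i(y)},\qquad \hat w_i=\hat g_i(f_i).
\end{equation}
Here $\hat g_i$ is clipped to $[-e^\tau,e^\tau]$, and is zero where the denominator vanishes. This estimator uses only $f$, $\sigma$, $J$ and $D$.

\paragraph{Conventions} We enlarge $\Lambda$ so that $V,|a|,|b|\le\Lambda$. We take $J\ge J_0(\Lambda)$, then $D$ large in terms of $J,\Lambda,\sigma$, and finally $n\to\infty$. Positive constants $c,C$ depend only on $J,\Lambda,\sigma$, and \emph{not on $D$}. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $D$ as well. They are uniform over images, and over noise models with the same $\Lambda$ and $\sigma$.

\section{A block inequality for the total variation}\label{sec:block}

For the upper bounds it suffices to treat images which extend to $\R^2$ so that
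\begin{equation}\label{smooth}
u-a\in C_c^\infty(\R^2),\qquad a\le u\le b,\qquad\mu(\Omega)\le nV,\qquad\mu(\R^2)\le Cn,
\end{equation}
where $\mu=|\nabla u|\,dx$. Indeed, extend $u$ by even reflections and mollify with a radial kernel. This does not increase the variation in $\Omega$. Then multiply $u-a$ by a cut-off at scale $n$ which equals one on $\Omega$. For fixed $n$ the pixel means converge as the mollifier shrinks, and a bound on \eqref{excess} passes to the limit by Fatou's lemma. We assume \eqref{smooth} from now on.

On a square $Q$ of side $r$, the Poincar\'e inequalities in $L^2$ and $L^1$ and the boundedness of $u$ give
\begin{equation}\label{poincare}
\|u-u_Q\|_Q\le C\mu(Q),\qquad\|u-u_Q\|_Q^2\le Cr\mu(Q).
\end{equation}
The first constant is absolute. In particular, $\|u-E_0u\|^2\le C\delta^2n\tau$.

\begin{proposition}\label{prop:block}
There are an absolute constant $C_0$ and numbers $x_Q,y_Q\ge0$, depending only on $u$ and the grids, such that:
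\begin{enumerate}
\item[i)] for every block $Q$ of generation $k$ and every $h\in C^1([a,b])$,
\[
\|\Delta_Qh(u)\|\le x_Q\sup\big\{|h'(t)|:|t-u_Q|\le C_0\mu(Q)/r_{k-1}\big\}+y_Q\sup|h'|;
\]
\item[ii)] $\sum_Qx_Q\le\mu(\Omega)/(2\sqrt\pi)$;
\item[iii)] $\E\sum_Q\min(y_Q,\eta)^2\le C_0\,\eta\,\mu(\R^2)/D$ for every $\eta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Sard's theorem, for almost every $t\in(a,b)$ the set $\{u=t\}$ is a finite union of disjoint Jordan curves $\gamma$. Write $F_\gamma$ for the region enclosed by $\gamma$, $\ell_\gamma$ for its length and $d_\gamma$ for its diameter in the maximum norm. The indicator of $\{u>t\}$ is a signed sum of the $\mathbf 1_{F_\gamma}$. Therefore
\begin{equation}\label{layers}
\|\Delta_Qh(u)\|\le\int_a^b|h'(t)|\sum_{\gamma\subset\{u=t\}}\|\Delta_Q\mathbf 1_{F_\gamma}\|\,dt ,
\end{equation}
and only curves meeting $Q$ contribute. The coarea formula says that $\int\sum_\gamma\mathcal H^1(\gamma\cap B)\,dt=\mu(B)$ for Borel sets $B$.

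Call $\gamma$ \emph{principal} for a block $Q$ of generation $k$ if $\gamma\subset Q$ and $d_\gamma>r_{k-1}$. Let $x_Q$ and $y_Q$ be the contributions of the principal curves and of the remaining curves to the right-hand side of \eqref{layers} when $h'=1$.

\emph{Principal curves.} A curve is principal for at most one block, since $r_{k-1}<d_\gamma\le r_k$ determines $k$. By the isoperimetric inequality, $\|\Delta_Q\mathbf 1_{F_\gamma}\|\le|F_\gamma|^{1/2}\le\ell_\gamma/(2\sqrt\pi)$. This gives ii).

If $\gamma\subset\{u=t\}$ is principal for $Q$, there is a strip $\Sigma\subset Q$ of width $r_{k-1}$ made of parallel segments which cross $Q$ and meet $\gamma$. Integration along these segments gives $|u_\Sigma-t|\le\mu(Q)/r_{k-1}$. By \eqref{poincare}, $|u_\Sigma-u_Q|\le C\mu(Q)/r_{k-1}$. This gives i).

\emph{Other curves with $d_\gamma\le5r_k$.} Denote their contribution by $y_Q'$. If $d_\gamma\le r_{k-1}$, we use $\|\Delta_Q\mathbf 1_{F_\gamma}\|\le|F_\gamma\cap Q|/r_{k-1}$. The sum over generation $k$ is then at most $\ell_\gamma d_\gamma/r_{k-1}$.

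If $r_{k-1}<d_\gamma\le5r_k$, the curve contributes only when it meets a grid line of generation $k$. Given $\iota$, this has probability at most $2(d_\gamma+1)/r_k\le4d_\gamma/r_k$. The curve then meets at most $36$ blocks of that generation and contributes at most $\ell_\gamma$ to each.

Each number $5^l\rho$ occurs among the $r_k$ with probability at most $1/D$. Summing a geometric series gives
\[
\E\sum_{k\ge0}\frac{d_\gamma}{r_k}\mathbf 1\{d_\gamma\le5r_k\}\le\frac7D .
\]
Hence $\E\sum_Qy_Q'$ is at most an absolute constant times $\mu(\R^2)/D$.

\emph{Curves with $d_\gamma>5r_k$.} For any square $Q$ of side $r$, put
\[
y''_Q=r\int\#\{\gamma\subset\{u=t\}:\ d_\gamma>5r,\ \gamma\cap Q\ne\emptyset\}\,dt .
\]
For a block, $y_Q\le y_Q'+y_Q''$. Let $3Q$ and $5Q$ be the concentric dilates of $Q$. Each curve counted in $y_Q''$ crosses both rings $3Q\setminus Q$ and $5Q\setminus3Q$. So both rings have $\mu$-measure at least $y_Q''$.

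Let $H(x)=x^2$ for $0\le x\le\eta$, and $H(x)=2\eta x-\eta^2$ for $x\ge\eta$. By convexity, $H(x+x')-H(x)-H(x')$ is nonnegative and nondecreasing in each variable. At $x=x'$, a direct computation shows that it is at least $\min(x,\eta)^2$. Splitting $5Q$ into $25$ squares $Q'$ of side $r$, we obtain
\begin{align*}
\min(y_Q'',\eta)^2&\le H(\mu(5Q))-H(\mu(3Q))-H(\mu(5Q\setminus3Q))\\
&\le H(\mu(5Q))-\sum_{Q'}H(\mu(Q')).
\end{align*}
For integer $r$, let $T(r)=r^{-2}\sum_{x\in\mathbb Z^2}H(\mu(x+[0,r)^2))$. Then $0\le T(r)\le2\eta\mu(\R^2)$. Summing the last inequality over a uniformly shifted grid of side $r$ and taking the expectation gives the bound $25(T(5r)-T(r))$. These nonnegative terms telescope over $r=5^l\rho$, so
\[
\E\sum_Q\min(y_Q'',\eta)^2\le50\,\eta\,\mu(\R^2)/D .
\]
Finally, $\min(y_Q,\eta)^2\le2\eta y_Q'+2\min(y_Q'',\eta)^2$, which gives iii).
\end{proof}

We write $N_Q=\|\Delta_Qu\|$. The proposition implies
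\begin{equation}\label{weak}
N_Q\le x_Q+y_Q,\qquad\E\sum_Q\min(x_Q+y_Q,\eta)^2\le C\eta n\quad\text{for all }\eta>0.
\end{equation}

\section{Optimality of the splitting procedure}\label{sec:upper}

Let $q(t)\in\R^m$ be the vector of bin probabilities under $p_t$, and $K_J(s,t)=\KL(q(s),q(t))$. Let $\kappa_J$ be defined by \eqref{kappa} with $K_J$ in place of $K$. We use the following facts, proved in Appendix \ref{app:KL}.

\begin{lemma}\label{lem:KL}
For $J\ge J_0(\Lambda)$ the following hold.
\begin{enumerate}
\item[i)] The entries of $q$ are at least $c$, and its first two derivatives are bounded by $C$. Both $|q(s)-q(t)|^2$ and $K_J(s,t)$ lie between $c(s-t)^2$ and $C(s-t)^2$.
\item[ii)] We have $\omega(s,t)=(s-t)^2\omega_0(s,t)$. The functions $\omega_0$ and $\sqrt\omega$ are bounded by $C$ and $C$-Lipschitz on $[a,b]^2$.
\item[iii)] We have $\kappa\le\kappa_J\le C$, and $\kappa_J\to\kappa$ as $J\to\infty$.
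\item[iv)] There is $c_0=c_0(J,\Lambda,\sigma)>0$ such that, for probability vectors $\varrho,\varrho'$ with $|\varrho-q(t)|\le c_0$,
\[
\KL(\varrho',\varrho)\ge\theta K_J(s,t)-C\big|(\varrho'-\varrho)-(q(s)-q(t))\big|^2 .
\]
\end{enumerate}
\end{lemma}

Fix a fold. Let $\bar u$ and $\bar q$ be the expectations of $Y$ and $\hat q$ given the grids, and let $\xi=Y-\bar u$. Applying \eqref{poincare} on the tiles gives
\begin{equation}\label{bias}
\|\bar u-u\|^2+\|\bar q-q(u)\|^2\le Cn .
\end{equation}
Given the grids, the coordinates of $\Delta_Q\xi$ and $\Delta_Q(\hat q-\bar q)$ in an orthonormal basis are normalised sums of independent centred variables with bounded moments. Since $\Delta_Q$ has rank $R^2-1$, each fixed moment of $\|\Delta_Q\xi\|$ and of $\|\Delta_Q(\hat q-\bar q)\|$ is $O(1)$.

\subsection{The noise in the pilot image}

\begin{lemma}\label{lem:noise}
$\E\|\Pi\xi\|^2=O(n)$.
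\end{lemma}

\begin{proof}
Let $\Pi_0=E_0-\sum_Q\Delta_Q$, the sum being over all blocks. Then
\[
\|\Pi\xi\|^2=\|\Pi_0\xi\|^2+\sum_{Q\text{ kept}}\|\Delta_Q\xi\|^2 .
\]
The projection $\Pi_0$ averages over the maximal squares. Those of generation $k$ lie within $r_{k+1}$ of $\partial\Omega$, so there are at most $4Rn/r_k$ of them. Hence $\E\|\Pi_0\xi\|^2=O(n)$.

Call $Q$ \emph{quiet} if $\|\Delta_Q\bar u\|+\|\Delta_Q\bar q\|\le1$. By Proposition \ref{prop:block} i), \eqref{weak} and \eqref{bias}, the expected number of other blocks is $O(n)$. They contribute $O(n)$. We claim that, given the grids, a quiet block is kept with probability at most $n^{-1/\theta+o(1)}$. Since $1/\theta>1$, H\"older's inequality then bounds its contribution by $O(1/n)$. There are at most $n^2$ blocks, so the claim proves the lemma.

Consider first the second test in \eqref{tests}. For $k\ge2$, unit vectors in the range of $\Delta_Q$ are bounded pointwise by $1/r_1\le1/\tau$. Apply Bernstein's inequality on a $1/2$-net of these vectors, of size $O(1)$. It shows that $\|\Delta_Q\xi\|>J\tau-1$ has probability $O(e^{-c'JL})$, where $c'$ depends only on $\Lambda$. This is $O(n^{-2})$ for $J\ge J_0(\Lambda)$.

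For the first test, put $W=\sum_{P\prec Q}|P|\,\KL(\hat q_P,\bar q_P)$. The vector $\hat q_Q$ minimises $\sum_P|P|\,\KL(\hat q_P,\cdot)$, so
\begin{align*}
S_Q&\le\sum_P|P|\,\KL(\hat q_P,\bar q_Q)\\
&=W+\sum_P|P|\,\KL(\bar q_P,\bar q_Q)+\sum_P|P|\Big\langle\hat q_P-\bar q_P,\log\frac{\bar q_P}{\bar q_Q}\Big\rangle
\le W+C+C\sqrt W .
\end{align*}
The last step uses quietness and Pinsker's inequality. Thus $S_Q>\theta^{-2}L$ implies $\theta W\ge(1/\theta-o(1))L$.

Fix a child $P$, with its $M=\theta|P|$ observations, and let $l(i)$ be the bin of $f_i$. For any probability vector $\varrho$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{amgm}
\E\,e^{M\KL(\hat q_P,\bar q_P)-M\KL(\hat q_P,\varrho)}
=\prod_i\E\frac{\varrho_{l(i)}}{\bar q_{P,l(i)}}
=\prod_i\Big\langle q(u_i),\frac{\varrho}{\bar q_P}\Big\rangle\le1 .
\end{equation}
By Hoeffding's inequality, the event $A_P=\{|\hat q_P-\bar q_P|_\infty\le\sqrt{L/M}\}$ fails with probability $O(n^{-2})$.

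There is a deterministic set of $n^{o(1)}$ vectors $\varrho$ such that, on $A_P$, one of them satisfies $M\KL(\hat q_P,\varrho)\le C$. If $M\le L^2$, take all possible histograms. If $M>L^2$, take an $M^{-1/2}$-net of the probability vectors allowed by $A_P$, whose entries are bounded below.

By \eqref{amgm}, $\E[e^{M\KL(\hat q_P,\bar q_P)}\mathbf 1_{A_P}]\le n^{o(1)}$. The $R^2$ children are independent, so Markov's inequality gives
\[
\mathbb P(\theta W\ge x)\le n^{o(1)}e^{-x}+O(n^{-2}).
\]
Since $1/\theta\le2$, this proves the claim.
\end{proof}

\subsection{The discarded blocks}

Call a block \emph{faint} if
\[
I_Q:=\int_QK_J(u_Q+\Delta_Qu,u_Q)\,dx\le\theta^{-4}L,
\]
and \emph{strong} otherwise. This depends only on $u$ and the grids. By Lemma \ref{lem:KL} i), $cN_Q^2\le I_Q\le CN_Q^2$. So faint blocks have $N_Q\le C\tau$, and strong blocks have $N_Q\ge c\tau$. By \eqref{weak}, the expected number of strong blocks is at most $Cn/\tau$.

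\begin{lemma}\label{lem:strong}
$\E\sum_{Q\text{ strong and discarded}}N_Q^2\le(C/D+o(1))\,n\tau$.
\end{lemma}

\begin{proof}
For a block $Q$ of generation $k$, define
\[
\varepsilon_Q=\|\Delta_Q(Y-u)\|+\|\Delta_Q(\hat q-q(u))\|+\tau\mathbf 1\{|\hat q_Q-\bar q_Q|>\delta\}+\varepsilon_Q',
\]
where
\[
\varepsilon'_Q=\begin{cases}
\|u-E_0u\|_Q,&k=1,\\
\min(\delta x_Q,\tau)+\min(y_Q,\tau)+\tau\mathbf 1\{\mu(Q)>\delta r_{k-1}\},&k\ge2 .
\end{cases}
\]
The first three terms of $\varepsilon_Q$, squared and summed over strong blocks, have expectation $O(n)$. This follows from \eqref{bias}, the moment bounds stated after it, and Chebyshev's inequality. By \eqref{scales}, at most $\sum_{k\ge2}nV/(\delta r_{k-1})\le C\delta n/\tau$ blocks of generation $k\ge2$ have $\mu(Q)>\delta r_{k-1}$. Using also \eqref{poincare} and Proposition \ref{prop:block} ii) and iii), we get
\[
\E\sum_{Q\text{ strong}}\varepsilon_Q^2\le(C/D+o(1))\,n\tau .
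\]
It suffices to find $c_1>0$, independent of $D$, such that every discarded strong block has $\varepsilon_Q>c_1N_Q$. Suppose that $Q$ is such a block and $\varepsilon_Q\le c_1N_Q$.

\emph{Step 1: $N_Q\le C\tau$.} If $k\ge2$, the second test gives $N_Q\le J\tau+\varepsilon_Q$. If $k=1$, write a variance as half the mean of squared differences. Lemma \ref{lem:KL} i) then gives $\|\Delta_Qq(E_0u)\|\ge cN_Q$. By Pinsker's inequality and the first test, $\|\Delta_Q\hat q\|\le C\tau$. In both cases $N_Q\le C\tau+C\varepsilon_Q$.

For $c_1$ small, we conclude that $N_Q\le C\tau$ and $\varepsilon_Q<\tau$. So the indicators in $\varepsilon_Q$ vanish, and each minimum equals its first entry.

\emph{Step 2: $\hat q_Q$ is close to $q(u_Q)$.} We have
\[
|\hat q_Q-q(u_Q)|\le\delta+C\|u-u_Q\|_Q/r_k\le C\delta .
\]
For $k=1$ we used $\|u-u_Q\|_Q\le N_Q+\varepsilon_Q$ and \eqref{scales}. For $k\ge2$ we used \eqref{poincare} and $\mu(Q)\le\delta r_{k-1}$. For $D$ large the bound is below $c_0$.

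\emph{Step 3: the increments are close.} Let $\phi=q(u_Q+\Delta_Qu)-q(u_Q)$ on $Q$. We claim that
\begin{equation}\label{increments}
\|\Delta_Q\hat q-\phi\|_Q\le C\varepsilon_Q+CN_Q^2/r_1\le C(c_1+\delta^2)N_Q .
\end{equation}
If $k=1$, then $\|\Delta_Q(\hat q-q(E_0u))\|\le C\varepsilon_Q$ and $\Delta_Qq(E_0u)=\phi-\phi_Q$. Since $\Delta_Qu$ has mean zero, Taylor's formula gives $|\phi_Q|\le CN_Q^2/r_1^2$. This proves the claim for $k=1$.

If $k\ge2$, let $h(t)=q(t)-q(u_Q)-q'(u_Q)(t-u_Q)$. On $Q$ we have
\[
\Delta_Qq(u)-\phi=\Delta_Qh(u)-h(u_Q+\Delta_Qu).
\]
We have $|h'(t)|\le C|t-u_Q|$ and $\mu(Q)\le\delta r_{k-1}$. By Proposition \ref{prop:block} i), the first term has norm at most $C(\delta x_Q+y_Q)\le C\varepsilon_Q$. The second has norm at most $CN_Q\sup|\Delta_Qu|\le CN_Q^2/r_1$. This proves \eqref{increments}.

\emph{Step 4.} Apply Lemma \ref{lem:KL} iv) to every child $P$, with $\varrho=\hat q_Q$ and $\varrho'=\hat q_P$. As $Q$ is strong and discarded,
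\[
\theta^2I_Q>\theta^{-2}L\ge S_Q\ge\theta I_Q-C(c_1+\delta^2)^2N_Q^2 .
\]
Since $I_Q\ge cN_Q^2$, this is impossible for $c_1$ small and $D$ large.
\end{proof}

Let $\mathcal F$ be the set of discarded faint blocks, and put
\[
u^\circ=E_0u-\sum_{Q\in\mathcal F}\Delta_Qu .
\]
The difference $\tilde u-u^\circ$ equals $\Pi\xi+\Pi(\bar u-u)$ minus the sum of $\Delta_Qu$ over the discarded strong blocks. By \eqref{bias} and Lemmas \ref{lem:noise} and \ref{lem:strong},
\begin{equation}\label{ideal}
\E\|\tilde u-u^\circ\|^2\le(C/D+o(1))\,n\tau .
\end{equation}
The cost $\omega$ is not quadratic, so orthogonality does not separate the contributions of different blocks. They nevertheless add up to leading order.

\begin{lemma}\label{lem:add}
We have
\[
\int_{\Omega'}\omega(E_0u,[u^\circ])\,dx\le\sum_{Q\in\mathcal F}\int_Q\omega(u_Q+\Delta_Qu,u_Q)\,dx+C\delta^2n\tau .
\]
\end{lemma}

\begin{proof}
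Extend $\omega_0$ to $t\in\R$ by $\omega_0(s,t)=\omega_0(s,[t])$, and put $\bar\omega(s,t)=(s-t)^2\omega_0(s,t)$. Then $\omega(s,[t])\le\bar\omega(s,t)$.

Start from the pair $(\Pi_0u,\Pi_0u)$, for which $\int\bar\omega=0$, and visit the blocks from coarse to fine. At $Q$, add $\Delta=\Delta_Qu$ to the first function, and add it also to the second unless $Q\in\mathcal F$. The final pair is $(E_0u,u^\circ)$.

Just before a block $Q$ of generation $k$ is visited, the two functions are constant on it, say $s=u_Q$ and $t$. Their difference $e=s-t$ comes from ancestors of $Q$ in $\mathcal F$. These are faint, so $|e|\le\sum_{l>k}C\tau/r_{l-1}\le C\tau/r_k$.

If $Q\notin\mathcal F$, the increment of $\int\bar\omega$ is
\[
\int_Qe^2\big[\omega_0(s+\Delta,t+\Delta)-\omega_0(s,t)\big]\le Ce^2r_kN_Q .
\]
If $Q\in\mathcal F$, we use $\int_Q\Delta=0$. The increment exceeds $\int_Q\omega(s+\Delta,s)$ by
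\[
\int_Q(e^2+2e\Delta)\big[\omega_0(s+\Delta,t)-\omega_0(s,t)\big]+\int_Q\Delta^2\big[\omega_0(s+\Delta,t)-\omega_0(s+\Delta,s)\big].
\]
This is at most $C(e^2r_kN_Q+|e|N_Q^2)$, and here $N_Q\le C\tau$.

In both cases the error is at most $C\tau^2N_Q/r_k\le C\tau^2\mu(Q)/r_k$, by \eqref{poincare}. The sum over all blocks is at most $C\tau^2n/r_1\le C\delta^2n\tau$.
\end{proof}

\subsection{The case of a known noise model}

\begin{proposition}\label{prop:upper}
Summing over the pixels of all folds, we have
\begin{equation}\label{upper}
\sum_i\E\,\omega(u_i,[\tilde u_i])\le\Big(\frac{\theta^{-3}\kappa_JV}{2\sqrt\pi}+\frac C{\sqrt D}+o(1)\Big)n\tau .
\end{equation}
\end{proposition}

\begin{proof}
Let $Q$ be faint. By the definition of $\kappa_J$ and the Cauchy-Schwarz inequality,
\[
\int_Q\omega(u_Q+\Delta_Qu,u_Q)\le\kappa_JN_Q\sqrt{I_Q}\le\theta^{-2}\kappa_J\tau N_Q .
\]
If $y_Q\le N_Q/J$, then $N_Q\le x_Q/\theta$ by \eqref{weak}. Otherwise, the integral is at most $CN_Q^2\le C\min(y_Q,\tau)^2$. Proposition \ref{prop:block} and Lemma \ref{lem:add} therefore give, for each fold,
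\[
\E\int_{\Omega'}\omega(E_0u,[u^\circ])\le\Big(\frac{\theta^{-3}\kappa_JV}{2\sqrt\pi}+\frac CD\Big)n\tau .
\]
The integrand is constant on cells, and a fold contains exactly the fraction $1/J$ of each cell. So the sum of the integrand over the pixels of the fold is $1/J$ times the integral.

Now replace $(E_0u,[u^\circ])$ by $(u_i,[\tilde u_i])$. Since $\sqrt\omega$ is Lipschitz, the square root of the expected sum changes by at most
\[
C\big(\E\|u-E_0u\|^2+\E\|\tilde u-u^\circ\|^2\big)^{1/2}\le\big((C/D+o(1))\,n\tau\big)^{1/2},
\]
by \eqref{poincare} and \eqref{ideal}. The pixels outside $\Omega'$ contribute at most $C\delta^2n\tau$. Adding the $J$ folds gives \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\tilde u_i$ is independent of $f_i$, the left-hand side of \eqref{upper} equals $n^2\mathcal E_n(\hat X;u)$ for the estimator \eqref{plugin}. Let $n$, then $D$, then $J$ tend to infinity, and use Lemma \ref{lem:KL} iii). The matching lower bound is Proposition \ref{prop:lower}.
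\end{proof}

\subsection{The case of an unknown noise model}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
Let $X=w$. Fix a fold, and condition on the grids and on the data outside it. Its groups are then fixed, and its data remain independent with densities $p_{u_i}$. For a group $G$, set $p_G=\sum_{i\in G}p_{u_i}$. By \eqref{tweedie},
\[
g_G:=-\sigma^2\frac{p_G'}{p_G}=\sum_{i\in G}\frac{p_{u_i}}{p_G}\,\psi(u_i,\cdot).
\]
This weighted mean minimises $\sum_{i\in G}\int(g-\psi(u_i,\cdot))^2p_{u_i}$ over all functions $g$. Compare it with $\psi(t_G,\cdot)$, where $t_G=[\tilde u_l]$ for some $l\in G$. We obtain
\begin{equation}\label{group}
\sum_{i\in G}\int\big(g_G-\psi(u_i,\cdot)\big)^2p_{u_i}\le\sum_{i\in G}\omega(u_i,t_G).
\end{equation}
Moreover, $|t_G-[\tilde u_i]|\le n^{-1/2}$ for all $i\in G$ as soon as $[a,b]\subset[-L,L]$.

We next compare $\hat g_i$ with $g_G$. As $\hat g_i$ is independent of $f_i$,
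\[
\E(\hat w_i-g_G(f_i))^2=\int\E(\hat g_i(y)-g_G(y))^2p_{u_i}(y)\,dy .
\]
We have $|\hat g_i|\le e^\tau$, and $g_G$ grows at most polynomially. By the tail bound in Assumption \ref{ass}, the region $|y|>L^2$ contributes $o(1)$, even after summing over all pixels.

Let $|y|\le L^2$. On $[y-\nu,y+\nu]$, each $p_{u_l}$ and its first five derivatives are bounded by $n^{o(1)}p_{u_l}(y)$. For $j=0,1$, the variable $\hat p_i^{(j)}(y)$ thus has variance at most $n^{o(1)}\nu^{-3}p_G(y)$. By the moment conditions on $\chi$, its bias as an estimator of $p_G^{(j)}(y)$ is at most $n^{o(1)}(\nu^4p_G(y)+p_{u_i}(y))$. Since $p_{u_i}^2\le Cp_G$,
\[
\E\big(\hat p_i^{(j)}(y)-p_G^{(j)}(y)\big)^2\le n^{o(1)}\big(\nu^8p_G(y)^2+\nu^{-3}p_G(y)\big).
\]
For large $n$ we also have $|g_G(y)|\le e^\tau=n^{o(1)}$, and hence at $y$
\[
|\hat g_i-g_G|\le n^{o(1)}\,\frac{|\hat p_i-p_G|+|\hat p_i'-p_G'|}{p_G}.
\]
If $|\hat p_i-p_G|\le p_G/2$, this follows by subtracting the two quotients. Otherwise it follows from $|\hat g_i-g_G|\le2e^\tau$.

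Integrating over $|y|\le L^2$ and summing over $G$ gives the bound $n^{o(1)}(\nu^8|G|+\nu^{-3})$. There are $O(L\sqrt n)$ groups, so the total is at most $n^{o(1)}(n^{6/7}+n^{13/14})=O(n)$. Together with \eqref{group} and the Lipschitz property of $\sqrt\omega$, this gives
\[
\big(n^2\mathcal E_n(\hat w;u)\big)^{1/2}\le\Big(\sum_i\E\,\omega(u_i,[\tilde u_i])\Big)^{1/2}+O(\sqrt n).
\]
So $n^2\mathcal E_n(\hat w;u)$ also obeys the bound \eqref{upper}.

It remains to choose the parameters without knowing the model. The term $C/\sqrt D+o(1)$ depends on the model and on $V$ only through the integer $\Lambda$. For each $J$, choose $D_J$ and then $n_J>n_{J-1}$ so that the bound holds, with this term at most $1/J$, for all $n\ge n_J$ and the finitely many $\Lambda\le J$ with $J_0(\Lambda)\le J$. Let $\hat w^{(n)}$ be the estimator \eqref{learned} with parameters $(J,D_J)$ when $n_J\le n<n_{J+1}$, and zero for the remaining $n$.

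This sequence depends only on $\sigma$. Every fixed model and every $V$ are covered for $J$ large, and $\theta^{-3}\kappa_J\to\kappa$. Proposition \ref{prop:lower} gives the reverse inequality, and \eqref{tweedie} gives the stated form of $\kappa$.
\end{proof}

\section{Conclusions and outlook}

The excess error \eqref{excess} provides the quality measure for noise splitting asked for in \cite{CDS}. Under Assumption \ref{ass} we found its minimax value over TV balls to first order. Asymptotically, the hardest images consist of many small discs which are just too faint to be located. The Gaussian component can be extracted with the optimal constant without a model for the rest of the noise, whereas convex additive models keep a positive excess error under salt \& pepper noise with $\sigma<1/4$.

The optimality results are asymptotic, and the parameters in Theorem \ref{thm:blind} grow very slowly. We make no claim about performance at practical image sizes. Natural further questions are:
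\begin{itemize}
\item the optimal splitting of blurred data, or of noise whose intensity varies with $n$;
\item whether the optimal constant for $v=z-u$ can also be attained without knowing its law;
\item whether a non-convex TV-IC model with a learned discrepancy can attain the optimal constant.
\end{itemize}

\appendix

\section{Proofs for the reference models}\label{app:models}

In each model of Section \ref{sec:models} the mean is affine and increasing, and the tail bound is clear. We check the bounds on the derivatives. Let $\varphi$ be the density of $w$.

For impulse noise, $p_t$ is a mixture of $\varphi(y-t)$ and of translates $\varphi(y-x)$ with $x\in[0,1]$. Every derivative of $\varphi$ is a polynomial multiple of $\varphi$, which gives the bounds.

For Laplace noise, $p_t(y)=(g*\varphi)(y-t)$, where $e^{-C|x|}\le g(y-x)/g(y)\le e^{C|x|}$. Hence $|g*\varphi^{(k)}|\le C_k\,g*\varphi$.

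For Poisson noise, $\partial_t^j\partial_y^kp_t/p_t$ is the conditional expectation, given $f=y$, of a polynomial in $z$, $y$ and $1/t$. For $l\ge\max(|y|,2b)$, the ratio of the conditional probabilities of $z=l+1$ and $z=l$ is at most $t/(l+1)\le1/2$. So the conditional moments of $z$ grow polynomially in $y$.

Finally, the bounds are preserved under mixtures with fixed weights. This covers the combination of Poisson noise and impulses.

\section{The Kullback-Leibler functional}\label{app:KL}

\begin{proof}[Proof of Lemma \ref{lem:KL}]
i) Since $\E_t|z|\le C$, Markov's inequality gives $p_t(y)\ge\frac12\varphi(|y|+2C)$. This bounds the entries of $q$ from below. The derivatives of $q$ are bounded by Assumption \ref{ass}.

Choose a function $g_J$, constant on the bins, with $|g_J(y)-y|\le2^{-J}+|y|\mathbf 1\{|y|\ge J\}$. We have $\int y\,\partial_tp_t=1$. So $\int g_J\,\partial_tp_t\ge1/2$ for all $t$ once $J\ge J_0(\Lambda)$. This gives $|q(s)-q(t)|\ge c|s-t|$. The bounds on $K_J$ follow from
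\begin{equation}\label{taylorKL}
\KL(\varrho+\phi,\varrho)=\sum_l\phi_l^2\int_0^1\frac{(1-x)\,dx}{\varrho_l+x\phi_l},
\end{equation}
which holds for probability vectors $\varrho$ and $\varrho+\phi$ with $\varrho$ positive.

ii) We have
\[
\omega_0(s,t)=\int\Big(\int_0^1\partial_t\psi(t+x(s-t),y)\,dx\Big)^2p_s(y)\,dy,
\]
and $\sqrt{\omega(s,t)}$ is the $L^2(\R)$ norm of $(\psi(s,\cdot)-\psi(t,\cdot))\sqrt{p_s}$. The claims follow by differentiating $\omega_0$ and this $L^2$-valued map, using the polynomial bounds and the tail bound.

iii) Data processing gives $K_J\le K$, so $\kappa\le\kappa_J$. By i) and ii), $\kappa_J\le C$.

By Taylor's formula in $s$, the functions $K_J/(s-t)^2$ and $K/(s-t)^2$ extend continuously to $[a,b]^2$. On the diagonal they equal half the Fisher information of the binned and of the original observation, respectively. The partitions into bins are nested and generate the Borel sets. By martingale convergence, the first function increases pointwise to the second as $J\to\infty$. By Dini's theorem the convergence is uniform. The limit is positive by i), so $K_J/K\to1$ uniformly and $\kappa_J\to\kappa$.

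iv) Put $\phi=q(s)-q(t)$ and $\phi'=\varrho'-\varrho$. Suppose first that $|\phi'-\phi|\le c_0|\phi|$. The denominators in \eqref{taylorKL} for $(q(t),\phi)$ lie in $[c,1]$, and those for $(\varrho,\phi')$ differ from them by at most $Cc_0$. Therefore $\KL(\varrho',\varrho)\ge(1-Cc_0)K_J(s,t)$, which is at least $\theta K_J(s,t)$ for $c_0$ small. If instead $|\phi'-\phi|>c_0|\phi|$, then $K_J(s,t)\le C|\phi'-\phi|^2$ and the inequality is trivial.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALM} M. del \'Alamo, H. Li and A. Munk, Frame-constrained total variation regularization for white noise regression, \emph{Ann. Statist.} 49 (2021); arXiv:1807.02038.

\bibitem{BR} J. Batson and L. Royer, Noise2Self: blind denoising by self-supervision, \emph{Proc. ICML} (2019).

\bibitem{BG} L. D. Brown and E. Greenshtein, Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means, \emph{Ann. Statist.} 37 (2009).

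\bibitem{BBKS} L. Bungert, M. Burger, Y. Korolev and C.-B. Sch\"onlieb, Variational regularisation for inverse problems with imperfect forward operators and general noise models, \emph{Inverse Problems} 36 (2020); arXiv:2005.14131.

\bibitem{CDS} L. Calatroni, J. C. De Los Reyes and C.-B. Sch\"onlieb, Infimal convolution of data discrepancies for mixed noise removal, \emph{SIAM J. Imaging Sci.} 10 (2017); arXiv:1611.00690.

\bibitem{CP} L. Calatroni and K. Papafitsoros, Analysis and optimisation of a variational model for mixed Gaussian and salt \& pepper noise removal, arXiv:1809.08991.

\bibitem{CM} M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, \emph{Ann. Statist.} 50 (2022).

\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev and H. Xu, Nonlinear approximation and the space $BV(\R^2)$, \emph{Amer. J. Math.} 121 (1999).

\bibitem{CD} R. R. Coifman and D. L. Donoho, Translation-invariant de-noising, in \emph{Wavelets and Statistics}, Springer, 1995.

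\bibitem{DJ} D. L. Donoho and I. M. Johnstone, Minimax risk over $\ell_p$-balls for $\ell_q$-error, \emph{Probab. Theory Related Fields} 99 (1994).

\bibitem{Efron} B. Efron, Tweedie's formula and selection bias, \emph{J. Amer. Statist. Assoc.} 106 (2011).

\bibitem{Gribonval} R. Gribonval, Should penalized least squares regression be interpreted as maximum a posteriori estimation?, \emph{IEEE Trans. Signal Process.} 59 (2011).

\bibitem{HKP} P. Hall, G. Kerkyacharian and D. Picard, Block threshold rules for curve estimation using kernel and wavelet methods, \emph{Ann. Statist.} 26 (1998).

\bibitem{Hoeffding} W. Hoeffding, Asymptotically optimal tests for multinomial distributions, \emph{Ann. Math. Statist.} 36 (1965).

\bibitem{HR} J.-C. H\"utter and P. Rigollet, Optimal rates for total variation denoising, \emph{Proc. COLT} (2016); arXiv:1603.09388.

\bibitem{IW} N. Ignatiadis and S. Wager, Covariate-powered empirical Bayes estimation, \emph{Proc. NeurIPS} (2019).

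\bibitem{Ledoux} M. Ledoux, On improved Sobolev embedding theorems, \emph{Math. Res. Lett.} 10 (2003).

\bibitem{Qin} Z. Qin, H. Y. Tan, A. Biguri, J. Liang and C.-B. Sch\"onlieb, Mixed-noise plug-and-play with infimal convolution fidelities and multiple priors, arXiv:2609.33897.

\bibitem{Robbins} H. Robbins, An empirical Bayes approach to statistics, \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1 (1956).

\bibitem{SWT} V. Sadhanala, Y.-X. Wang and R. J. Tibshirani, Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers, \emph{Proc. NeurIPS} (2016); arXiv:1605.08400.

\bibitem{Stein} C. Stein, Estimation of the mean of a multivariate normal distribution, \emph{Ann. Statist.} 9 (1981).

\bibitem{Toader} B. Toader, J. Boulanger, Y. Korolev, M. O. Lenz, J. Manton, C.-B. Sch\"onlieb and L. Mure\c{s}an, Image reconstruction in light-sheet microscopy: spatially varying deconvolution and mixed noise, arXiv:2108.03642.

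\bibitem{Zhang} T. Zhang, Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising, arXiv:2611.40270.

\end{thebibliography}

\end{document}
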